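# Linear Combinations of Multipoint Iterative Methods and the Kung–Traub Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear combination of two third order methods can have the optimal order four. We determine when this technique can go past the optimal order $2^{n-1}$. The methods combined are without memory and have Borel measurable rules. Each uses $n\ge2$ evaluations of Hermite type, beginning with the function value at the current iterate. They may sample at different points, and the weights are constants. If all of them have order greater than $2^{n-1}-1+1/(2^{n-2}+1)$, then no finite linear combination has order greater than $2^{n-1}$. This threshold is exact, since methods of the threshold order can be combined to order $2^{n-1}+1$. For $M\ge2$ methods of order at least $p$ which share their first $n-1$ evaluations, we find the maximal order of a combination for all $n$, $M$ and $p$. In particular, $M$ third order methods which share the first two of their three evaluations can be combined to order $M+2$, and no higher.**

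***Index Terms*—Iterative method, Simple root, Linear combination, Maximal order, Kung–Traub bound.**

## I. Introduction

A MULTIPOINT method improves an approximation $s$ to a simple root $\alpha$ of the nonlinear equation
$$\Gamma(s)=0 \tag{1}$$
by sampling $\Gamma$ several times in one step. Kung and Traub [2] constructed methods without memory of order $2^{n-1}$ from $n$ evaluations and conjectured that this order is optimal. Woźniakowski [3] proved the conjecture for Hermite information. Colbrook [4] recently proved it for arbitrary derivative evaluations and arbitrary rules.

One way of reaching the optimal order is to form a linear combination
$$\Psi=\beta_1\Phi_1+\dots+\beta_M\Phi_M,\qquad \beta_1+\dots+\beta_M=1, \tag{2}$$
of methods $\Phi_j$, which we call its constituents. Kou et al. [5] obtained a fourth order method in this way. Thangkhenpau and Panday [1] combined a third order method of Ababneh and Zomot [7] with a generalisation of the Newton–Steffensen method [6]. The weights $1/3$ and $2/3$ gave them an optimal fourth order family.

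It is natural to ask whether the step can be repeated. If the constituents use the same evaluations, the Kung–Traub bound says that it cannot. If they sample at different points, the combination may use arbitrarily many evaluations, and the bound $2^{n-1}$ no longer applies to it. The closest general result known to us is the bound for grouped evaluations in [4, Corollary 1.3]. For $M$ constituents with $n$ evaluations each, it gives $(M+1)^{n-1}$ if they share the first evaluation and $(M+1)2^{n-2}$ if they share all but the last. It takes no account of the linearity of (2) or of the orders of the constituents.

In this paper we show how the order of a combination is limited by the order of its constituents. We consider Hermite information beginning with $\Gamma(s)$, Borel measurable rules and constant weights. Put
$$N=2^{n-2},\qquad p_n^*=\frac{N(2N+1)}{N+1}=2^{n-1}-1+\frac1{2^{n-2}+1}, \tag{3}$$
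so that the optimal order is $2N$. There are two main results.

1. If every constituent has order greater than $p_n^*$, then the combination has order at most $2N$, however many constituents there are and wherever they sample. In particular, optimal methods cannot be improved by linear combination. Constituents of order $p_n^*$ can be combined to order $2N+1$ (Theorems 2 and 3).
2. For $M\ge2$ constituents of order at least $p$ which share their first $n-1$ evaluations, the maximal order of a combination is exactly
$$q_{\max}=\begin{cases}(M+1)N,& 1\le p\le N,\\ N+M(2N-p),& N\le p\le 3N/2,\\ 2N,& 3N/2<p\le 2N\end{cases} \tag{4}$$
(Theorems 1 and 4). The order four obtained in [1] is the value of (4) at $n=3$, $p=3$, $M=2$.

The constructions use the inverse interpolation of [2], Lagrange's inversion theorem and extrapolation of Richardson type. The passage to a single scale adapts the diagonal argument of Brent, Winograd and Wolfe [8] in the form used in [4]. Moving the root without changing the data is the usual source of order bounds [3], [4]. That idea alone does not give the threshold, because the constituents have different data. We construct instead one signed average over test equations on which the errors of all nearly optimal methods have the same leading term.

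Section II develops the combinations and proves the upper bounds. Section III gives an exactly solvable test and tabulates the orders. Section IV contains concluding remarks.

## II. Development of Methods and Convergence Analysis

Throughout, $n\ge2$, $\Gamma$ is real analytic with a simple root $\alpha$, and $e=s-\alpha$.

An *$n$-evaluation method* $\Phi$ chooses real nodes $x_1=s,x_2,\dots,x_n$ in turn. At $x_i$ it receives $\Gamma^{(m)}(x_i)$, where $m$ is the number of earlier nodes equal to $x_i$. Thus $x_2=s$ gives $\Gamma'(s)$. Each node, and the output, is a Borel function of $s$ and the answers already received. The method has *order at least* $p\ge1$ if, for every $\Gamma$ and $\alpha$, it is defined for $s\ne\alpha$ near $\alpha$ and $\Phi-\alpha=O(|e|^p)$. The constant may depend on $\Gamma$. The order of (2) is defined in the same way. The weights $\beta_j$ are nonzero real constants.

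Let $\varphi$ be the local inverse of $\Gamma$, and put $a_i=\varphi^{(i)}(0)/i!$ and $y_i=\Gamma(x_i)$. The divided differences of $\varphi$ are holomorphic near the origin in all their arguments, coincident arguments included. The first $i$ evaluations determine the Hermite interpolant $R_i$ of $\varphi$ at $y_1,\dots,y_i$, and
$$\alpha-R_i(0)=(-1)^i\,y_1\cdots y_i\,\varphi[y_1,\dots,y_i,0]. \tag{5}$$
The Kung–Traub method takes $x_{i+1}=R_i(0)$, so that $x_2=s$ and $x_3$ is the Newton point. By (5), $y_1\cdots y_i=O(e^{2^{i-1}})$, and the output $R_n(0)$ has order $2N$.

### A. A Family of Combinations of Arbitrarily High Order

Make the first $n-1$ evaluations of the Kung–Traub method, and put
$$z=R_{n-1}(0),\qquad G(t)=(-1)^{n-1}y_1\cdots y_{n-1}\,\varphi[y_1,\dots,y_{n-1},\Gamma(z+t)].$$
One further evaluation, at $z+t$, gives $G(t)$. The function $G$ is holomorphic and $O(e^N)$ on a fixed disc about $0$. Equation (5) says that
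$$\alpha-z=G(\alpha-z). \tag{6}$$

Choose distinct nonzero real numbers $\tau_1,\dots,\tau_M$ with Lagrange basis polynomials $L_1,\dots,L_M$. The weights $\beta_j=L_j(0)$ are nonzero and have sum one. Let $H$ be computed from the shared data, with $|H|$ comparable to $|e|^\sigma$; for example, $H=|\Gamma(s)|^\sigma$. Define the $n$-evaluation methods
$$\Phi_j=z+\frac H{\beta_j}\int_0^{G(\tau_jH)/H}L_j(x)\,dx,\qquad j=1,\dots,M. \tag{7}$$

**Theorem 1:** *Let $N/2\le\sigma\le N$. Each method (7) has order at least $2N-\sigma$, and their combination (2) has order at least $N+M\sigma$.*

*Proof:* Since $G/H=O(1)$, we have $\Phi_j=z+G(\tau_jH)+O(e^{2N}/H)$. By (6), $G(\tau_jH)=\alpha-z+O(e^NH)$. As $N+\sigma\ge2N-\sigma$, the first assertion follows.

Let $I$ denote polynomial interpolation at the points $\tau_jH$, and let $[t^m]$ denote a Taylor coefficient. Integrating (7) term by term gives
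$$\Psi-z=\sum_{m=1}^M\frac1m[t^{m-1}]\,I(G^m).$$
Lagrange's inversion theorem [9, §7.32], applied to (6), gives
$$\alpha-z=\sum_{m=1}^\infty\frac1m[t^{m-1}]\,G^m. \tag{8}$$
By Cauchy's estimates, the terms with $m>M$ have sum $O(e^{N(M+1)})$. For $m\le M$, the difference $G^m-I(G^m)$ is $\prod_j(t-\tau_jH)$ times a function which is holomorphic and $O(e^{Nm})$ on a fixed disc. Its coefficient of $t^{m-1}$ is therefore $O(e^{Nm}H^{M-m+1})$. Since $e^N=O(H)$, all these errors are $O(e^NH^M)$. ■

**Particular Case:** For $n=3$, put $u=\Gamma(s)/\Gamma'(s)$. Then $z=s-u$ and
$$G(t)=\frac{\Gamma(s)^2}{\Gamma(z+t)-\Gamma(s)}\left(\frac1{\Gamma[s,z+t]}-\frac1{\Gamma'(s)}\right).$$
The choice $H=u$ gives $M$ third order methods whose combination has order $M+2$. The choice $H=u^2$, $\tau_j=\pm1$ gives two second order methods
$$\Phi_\pm=z+G(\pm u^2)\pm\frac{G(\pm u^2)^2}{2u^2}$$
whose mean has order six.

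**Remark:** If complex nodes are allowed, take $t$ uniformly distributed on the circle $|t|=|\Gamma(s)|^{N/2}$. The method $z-t\log(1-G(t)/t)$ has error $O(|e|^{3N/2})$. By (8), its mean is exactly $\alpha$ when $e$ is small. This is a form of the contour formula for a zero used by Delves and Lyness [10]. McLeish [11] obtained unbiased estimates of a root from a random, unbounded number of Newton steps.

### B. A Family with Nearly Optimal Constituents

Now let the constituents differ from the second node onwards. Take $x_2=s+t$ and $x_{i+1}=R_i(0)$ for $i\ge2$. Write
$$y=\Gamma(s),\qquad K=R_n(0),\qquad d_i=\varphi[y_1,\dots,y_{i+1}]\quad(1\le i\le n-1).$$
The quantities $K$ and $d=(d_1,\dots,d_{n-1})$ come from $n$ evaluations. They are analytic functions of $(y,t)$ near $(0,0)$. Put
$$A_0=-\prod_{i=2}^{n-1}(a_i/a_1)^{2^{n-1-i}}.$$
We use either of the following choices of parameters.

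- (i) $M=N+3$, the $\tau_j$ and $\beta_j$ are as in Section II-A, $\kappa_j=L_j'(0)/L_j(0)$, $H=|y|^{N/(N+1)}$ and $A=A_0$.
- (ii) $M=2$, $\tau_j=\kappa_j=\pm1$, $\beta_j=1/2$, $H=y$ and $A=\frac12A_0\big[(1+1/a_1)^N+(1-1/a_1)^N\big]$.

Define two rational functions of $(a_1,\dots,a_{n-1})$ by
$$U=\tfrac12a_1a_{n-1}A,\qquad V=\frac1{a_1}\sum_{i=1}^{n-2}a_{i+1}\frac{\partial U}{\partial a_i}.$$
The methods are
$$\Phi_j=K-y^{2N}\Big(\frac{\kappa_j}{H}U(d)-V(d)\Big),\qquad\text{with } t=\tau_jH. \tag{9}$$

**Theorem 2:** *The methods (9) have order at least $p_n^*$ in case (i) and at least $2N-1$ in case (ii). In both cases their combination has order at least $2N+1$.*

*Proof:* By (5), for $i\ge2$ the value $y_{i+1}$ is $y_1\cdots y_i$ times an analytic function equal to $(-1)^{i+1}a_i/a_1$ at the origin. Hence
$$K-\alpha=(yy_2)^N\widetilde A(y,t),\qquad \widetilde A(0,0)=a_nA_0, \tag{10}$$
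with $\widetilde A$ analytic. Since $y_2=O(H)$, we obtain $\Phi_j-\alpha=O(y^NH^N)+O(y^{2N}/H)$. This gives the orders of the constituents.

For any analytic function $E(y,t)$, both choices satisfy
$$\sum_j\beta_jE(y,\tau_jH)=E(0,0)+O(y),\qquad \sum_j\frac{\beta_j\kappa_j}HE(y,\tau_jH)=E_t(0,0)+O(y). \tag{11}$$
In case (ii) this follows from Taylor's expansion. In case (i) the two sums are $E(y,0)+O(H^M)$ and $E_t(y,0)+O(H^{M-1})$, where $H^M=O(y^{N+1})$ and $H^{M-1}=O(y)$.

We also have
$$\sum_j\beta_jK(y,\tau_jH)-\alpha=y^{2N}a_nA+O(y^{2N+1}). \tag{12}$$
In case (i), apply the estimate $E(y,0)+O(H^M)$ to $E=(K-\alpha)/y^N$, noting that $y_2=y$ at $t=0$. In case (ii), insert $y_2=y(1\pm1/a_1)+O(y^2)$ in (10).

At $y=0$, all the $y_i$ except $y_2=\Gamma(\alpha+t)$ vanish. Therefore $d_i=a_i$ and $\partial d_i/\partial t=a_{i+1}/a_1$ at the origin. Moreover $\partial U/\partial a_{n-1}=a_1A$, because $A$ is proportional to $a_{n-1}$ for $n\ge3$ and $A=-1$ for $n=2$. The $t$-derivative of $U(d)$ at the origin is thus $a_nA+V$. By (11), the correction terms in (9) have weighted sum $-y^{2N}a_nA+O(y^{2N+1})$, which cancels the leading term of (12). ■

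**Particular Case:** For $n=3$, case (ii) gives the third order methods
$$\Phi_\pm=K\pm\tfrac12\Gamma(s)^3\big(1+d_1^{-2}\big)d_2^2+\Gamma(s)^4d_2^3d_1^{-4},\qquad x_2=s\pm\Gamma(s),$$
whose mean has order at least five.

### C. Reduction to a Single Scale

We turn to upper bounds. Put $k=n-1$ and fix an integer $D\ge k$. Let $\Gamma_0$ and $\Omega$ be real polynomials, and let $s$ be a point with $\Gamma_0(s)=0$ and $\Gamma_0'(s)=\Omega(s)\ne0$. All methods are started at $s$, which we take as the origin. For $\varepsilon>0$ and $v(x)=v_0+\dots+v_Dx^D$, put
$$\Gamma_v=\Gamma_0+\Omega\cdot(xv-\varepsilon)=\Omega F_v,\qquad F_v=\Gamma_0/\Omega+xv-\varepsilon.$$

Let $B_r$ be the cube $\max_i|v_i|\le r$, with Lebesgue measure. There are $r_0>0$ and an interval $J$ about $0$ on which $\Omega\ne0$ and $1/2\le F_v'\le2$ for all $v\in B_{2r_0}$. For small $\varepsilon$, the function $\Gamma_v$ has exactly one root $\alpha=\alpha(v)$ in $J$, and $\varepsilon/2\le\alpha\le2\varepsilon$. The quotient $\alpha/\varepsilon$ is analytic in $(v,\varepsilon)$ and equals $1/(1+v_0)$ at $\varepsilon=0$. We write $F'$ for $F_v'(\alpha)$. We call $v$ *regular* if no constituent samples $\Gamma_v$ at $\alpha(v)$.

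**Lemma 1:** *Suppose that the $\Phi_j$ have order at least $p$ and that $\Psi$ has order at least $q$. For each $D$, one can choose $\Gamma_0$, $\Omega$, $s$, $r\le r_0$ and $C$ so that*
$$|\Phi_j-\alpha|\le C\varepsilon^p\quad(1\le j\le M),\qquad|\Psi-\alpha|\le C\varepsilon^q \tag{13}$$
*for all small $\varepsilon$ and all regular $v\in B_r$.*

*Proof:* Suppose not. Starting from $f_0(x)=x$ and $s_0=0$, we construct polynomials $f_m$ with simple roots $s_m$ which have not been sampled at an earlier stage.

At stage $m$, take $\Gamma_0=f_m$ and $s=s_m$. Choose $\Omega$, normalised as above, to vanish at every point sampled so far, to an order exceeding that of every derivative sampled there. By assumption, (13) fails with $C=m$ for some arbitrarily small $\varepsilon=\varepsilon_m$ and some arbitrarily small regular $v$. Put $f_{m+1}=\Gamma_v$ and let $s_{m+1}$ be its root. This point has not been sampled, because $v$ is regular and $\Omega\ne0$ on $J$. We make the choices so small that, in the original coordinate,
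$$|f_{m+1}-f_m|\le2^{-m-2}\ \text{ on the complex disc }|x|\le m+2,$$
and so that $\varepsilon_0\le1/16$ and $\varepsilon_{m+1}\le\varepsilon_m^{p+q}/16$.

Then $|s_m|<1$, and $|f_m'-1|\le1/2$ on $[-1,1]$. The $f_m$ converge to an entire function $\Gamma$ with the simple root $s_\infty=\lim s_m$. We have $|s_\infty-s_{m+1}|\le\varepsilon_m^{p+q}/4$, and so $\varepsilon_m/4\le|s_\infty-s_m|\le3\varepsilon_m$.

Started at $s_m$, each constituent receives the same answers from $\Gamma$ as from $f_{m+1}$. For every $m$, therefore, either a constituent has error greater than $(m-1)\varepsilon_m^p$ on $\Gamma$, or $\Psi$ has error greater than $(m-1)\varepsilon_m^q$. This contradicts the assumed orders. ■

From now on, $\lesssim$, $\asymp$ and $O$ refer to constants independent of $\varepsilon$ and $v$. Let $b$ be a polynomial of degree at most $D$ with bounded coefficients, and put $Q=xb$. Along a segment $v+\tau b$, $0\le\tau\le\tau_0\le1$, contained in $B_{2r_0}$, we have
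$$\frac{d\alpha}{d\tau}=-\frac{Q(\alpha)}{F'},\qquad\frac{d\,Q(\alpha)}{d\tau}=-\frac{Q'(\alpha)}{F'}Q(\alpha). \tag{14}$$
Thus $Q(\alpha)$ keeps its sign and changes by at most a bounded factor. The root moves monotonically with speed $\asymp|Q(\alpha)|$.

Consider one method, and denote its nodes $x_2,\dots,x_n$ by $t_1,\dots,t_k$. They are Borel functions of $v$, and $t_1$ does not depend on $v$. Put
$$\ell_t(x)=\frac{x-t}{\max(1,|t|)},\qquad w_i=\ell_{t_1}\cdots\ell_{t_i},\qquad\pi_i=\alpha\,w_i(\alpha),$$
with $w_0=1$. The coefficients of $w_i$ are bounded, and $|\ell_t(\alpha)|\ge1/2$ when $|t|>1$.

**Lemma 2:**

*(a) For $0\le i\le k$, the flow $S^i_\tau v=v+\tau w_i$ preserves measure. It leaves the first $i+1$ answers unchanged. Hence it preserves $t_1,\dots,t_{i+1}$ if $i<k$, and all nodes and the output if $i=k$.*

*(b) There is a measurable function $\Lambda:B_{r_0}\to[0,1]$ such that*
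$$\operatorname{meas}\{\Lambda<\lambda\}\lesssim\lambda\quad(0<\lambda\le1),\qquad|\pi_i|\ge(\Lambda\alpha)^{2^i}\quad(0\le i\le k).$$
*In particular, almost every $v\in B_{r_0}$ is regular.*

*Proof:* (a) The change in $\Gamma_v$ is divisible by $x(x-t_1)\cdots(x-t_i)$. By induction, the first $i+1$ nodes and answers are unchanged.

Divide $v$ successively by $x-t_1,\dots,x-t_i$, and use the $i$ remainders and the last quotient as coordinates. Each division is a linear change of determinant one, and its node depends only on earlier remainders. By Fubini's theorem, this change of coordinates preserves measure. In the new coordinates, $S^i_\tau$ translates the quotient by an amount depending only on the remainders, so it also preserves measure.

(b) Let $\Lambda$ be the largest number in $[0,1]$ such that $|\ell_{t_{i+1}}(\alpha)|\ge\Lambda|\pi_i|$ for all $i<k$. Then $\Lambda|\pi_{i+1}|\ge(\Lambda\pi_i)^2$, which gives the second inequality.

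Let $E_i\subset B_{r_0}$ be the set on which $|\ell_{t_{i+1}}(\alpha)|<\lambda|\pi_i|$. On this set $|t_{i+1}|\le1$. Fix $\tau_0$ so small that every segment $\{S^i_\tau v:0\le\tau\le\tau_0\}$ meeting $B_{r_0}$ lies in $B_{2r_0}$. On such a segment, $t_{i+1}$ is constant and $\alpha$ moves with speed $\asymp|\pi_i|$. The segment therefore spends time $O(\lambda)$ in $E_i$. Integrating over $v$ and using (a) gives $\tau_0\operatorname{meas}E_i\lesssim\lambda$. The set $\{\Lambda<\lambda\}$ is the union of the $E_i$.

Finally, $\pi_k\ne0$ wherever $\Lambda>0$, and then $\alpha$ is not a node. ■

### D. The Exact Threshold

The next theorem shows that the order $p_n^*$ in Theorem 2 cannot be raised.

**Theorem 3:** *If the $n$-evaluation methods $\Phi_1,\dots,\Phi_M$ have order at least $p>p_n^*$, then every combination (2) has order at most $2^{n-1}$. This remains true if the last evaluation of each method may be any derivative at any point.*

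*Proof:* We may assume $p\le2N$. Let $\Psi$ have order at least $q$, and apply Lemma 1 with $D=k$. Put $H=\varepsilon^{p/N-1}$, so that $\varepsilon\le H=o(1)$ and $\varepsilon^p=(\varepsilon H)^N$.

We shall construct a function $\nu$ on $B_{r/2}$, bounded uniformly in $\varepsilon$ and the same for all constituents, such that each constituent $\Phi$ satisfies
$$\int(\Phi-\alpha)\,\nu\,dv=\varepsilon^{2N}+O\big(\varepsilon^pH\log(1/\varepsilon)\big). \tag{15}$$
The condition $p>p_n^*$ is equivalent to $p+p/N-1>2N$, so the remainder is $o(\varepsilon^{2N})$. Summing (15) with the weights $\beta_j$ and using (13) gives $\varepsilon^{2N}\lesssim\varepsilon^q$, as required.

*Step 1: Upper bounds for the $\pi_i$.* We claim that, almost everywhere on $B_{r/2}$,
$$|\pi_i|\lesssim(\varepsilon H)^{2^{i-1}},\qquad1\le i\le k. \tag{16}$$
Fix a small $\tau_0>0$. By Lemma 2(a), a bound valid almost everywhere on a cube holds at both $v$ and $S^i_{\tau_0}v$ for almost every $v$ in a slightly smaller cube.

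The points $v$ and $S^k_{\tau_0}v$ give the same output, while their roots differ by $\asymp|\pi_k|$. Hence $|\pi_k|\lesssim\varepsilon^p$.

For $i<k$, the points $v$ and $S^i_{\tau_0}v$ have the same node $t_{i+1}$, comparable values of $\pi_i$, and roots differing by $\asymp|\pi_i|$. At one of them, therefore, $|\pi_{i+1}|\gtrsim\pi_i(v)^2$. Downward induction proves (16), provided $\tau_0$ is small enough for the last cube to contain $B_{r/2}$.

*Step 2: The nodes are small on average.* By (16) and Lemma 2(b),
$$|\ell_{t_i}(\alpha)|=|\pi_i/\pi_{i-1}|\lesssim(H/\Lambda)^{2^{i-1}}.$$
Put $T=\varepsilon+\sum_i\min(1,|t_i|)$. Then $T\lesssim\min(1,H/\Lambda)$, and Lemma 2(b) gives
$$\int_{B_{r/2}}T\,dv\lesssim H\log(1/\varepsilon). \tag{17}$$
The coefficients of $w_i-x^i$ are $O(T)$. Also, (16) with $i=1$ shows that $|t_1|\lesssim H$, so that $\pi_1=\alpha(\alpha-t_1)$.

*Step 3: Construction of $\nu$.* Fix a smooth function $\chi\ge0$, not identically zero, supported in the interior of $B_{r/2}$. Choose $\mu_1=\chi\,P(\alpha/\varepsilon)$, where $P$ is a polynomial of degree at most $N$, so that
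$$\int(\alpha/\varepsilon)^{N+j}\mu_1\,dv=\begin{cases}0,&0\le j<N,\\1,&j=N.\end{cases}$$
Since $\alpha/\varepsilon\to1/(1+v_0)$, the matrix of this system tends to a positive definite Gram matrix. Thus $P$ exists and has bounded coefficients. Whatever the constant $t_1$ may be,
$$\int\pi_1^N\mu_1\,dv=\varepsilon^{2N}. \tag{18}$$
With $\partial_i=\partial/\partial v_i$, define
$$\mu_{i+1}=\frac1{m!}\,\partial_i^{\,m}\big((F')^m\mu_i\big),\quad m=2^{k-i-1}\quad(1\le i<k),\qquad\nu=-\partial_k(F'\mu_k).$$
These functions do not depend on the constituent. They are supported in $B_{r/2}$, and their derivatives of each order are bounded uniformly in $\varepsilon$.

*Step 4: Passing from one node to the next.* For $1\le i<k$ and $m=2^{k-i-1}$, we show that
$$\int\pi_{i+1}^m\mu_{i+1}\,dv=\int\pi_i^{2m}\mu_i\,dv+O\Big(\varepsilon^p\int_{B_{r/2}} T\,dv\Big). \tag{19}$$
Differentiate along $S^i_\tau$ at $\tau=0$, using (14) with $Q=xw_i$. All derivatives of $\alpha$ of positive order are $O(\pi_i)$. Both $\pi_i$ and $Q'(\alpha)=w_i(\alpha)+\alpha w_i'(\alpha)$ are $O(T)$, since $i\ge1$. Hence all derivatives of positive order of $Q'(\alpha)$ and of $F'$ are $O(T)$. Returning to (14), we get
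$$\pi_i^{(j)}=O(T\pi_i)\quad(j\ge1),\qquad\alpha^{(j)}=O(T\pi_i)\quad(j\ge2).$$

Now $\pi_{i+1}=\pi_i\,\ell_{t_{i+1}}(\alpha)$, where $\ell_{t_{i+1}}$ is fixed along the flow and has slope $1+O(T)$. By (16), both $\pi_{i+1}$ and $\pi_i^2$ are $O(\varepsilon^{p/m})$. Therefore
$$\pi_{i+1}^{(1)}=-\pi_i^2/F'+O(T\varepsilon^{p/m}),\qquad\pi_{i+1}^{(j)}=O(T\varepsilon^{p/m})\quad(j\ge2).$$
Leibniz's rule gives
$$\big(\pi_{i+1}^m\big)^{(m)}=m!\,\big(-\pi_i^2/F'\big)^m+O(T\varepsilon^p). \tag{20}$$

On the left of (19), replace $\partial_i^{\,m}$ by the $m$-th derivative in the direction $w_i$. This changes the integrand by $O(T\varepsilon^p)$, because $w_i-x^i=O(T)$ and $\pi_{i+1}^m=O(\varepsilon^p)$. For $\mu=(F')^m\mu_i$, Lemma 2(a) gives
$$\int\pi_{i+1}^m(v)\,\mu(S^i_\tau v)\,dv=\int\pi_{i+1}^m(S^i_{-\tau}v)\,\mu(v)\,dv.$$
Differentiating this identity $m$ times at $\tau=0$ and inserting (20) proves (19). No rule of the method is differentiated here.

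*Step 5: The output.* In the same way, replace $\partial_k$ in $\nu$ by the derivative in the direction $w_k$, using (13) to bound the change. Along $S^k_\tau$ the output is constant, so $\Phi-\alpha$ has derivative $\pi_k/F'$. Hence
$$\int(\Phi-\alpha)\,\nu\,dv=\int\pi_k\mu_k\,dv+O\Big(\varepsilon^p\int_{B_{r/2}} T\,dv\Big).$$
Together with (17), (18) and (19), this proves (15).

Suppose finally that the last evaluation is an arbitrary derivative. Lemma 1 is unchanged. Almost every $v$ is still regular, since the proof of Lemma 2(b) uses only the flows with $i<k$. Given the earlier answers, the last answer is an affine function of $v$. Its linear part vanishes on $w_{k-1}\ell_t$ for some $t\in\mathbb R\cup\{\infty\}$, where $\ell_\infty=1$. Use this $t$ as $t_k$, taking $t=\infty$ if it is not unique. In the coordinates obtained after $k-1$ divisions, $S^k_\tau$ again translates the quotient by an amount depending only on the remainders. So Lemma 2 holds, and Steps 1–5 apply with $\infty$ treated as a node of modulus greater than one. ■

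### E. The Maximal Order of a Combination

We now show that the family (7) is best possible among combinations whose constituents differ only in the last evaluation and the output.

**Theorem 4:** *Let $M\ge2$ and $1\le p\le2N$. Among combinations of $M$ $n$-evaluation methods of order at least $p$ which use the same rules for $x_1,\dots,x_{n-1}$, the maximal order is the number $q_{\max}$ in (4).*

*Proof:* Theorem 1 attains (4), with $\sigma=N$ in the first range and $\sigma=2N-p$ in the second. In the third range, take $M$ copies of the Kung–Traub method. For the upper bound, let $\Psi$ have order at least $q$ and apply Lemma 1 with $D=k-1+M$.

*Step 1: Fixing the shared answers.* Put $Q=xw_{k-1}$. By Lemma 2(b), there is $v^*\in B_{r/2}$ whose root $\alpha^*$ satisfies $|Q(\alpha^*)|\gtrsim\varepsilon^N$. Put $h=c_0\varepsilon^N$ and $\eta=h/|Q(\alpha^*)|\lesssim c_0$, where $c_0>0$ is a small constant. Consider
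$$v=v^*+\eta\,w_{k-1}\,g,$$
where $g$ has degree at most $M$ and bounded coefficients. For small $c_0$ these $v$ lie in $B_r$. They all give the same first $n-1$ answers. Hence the last nodes $z_1,\dots,z_M$ of the constituents are fixed, and the output of $\Phi_j$ is a Borel function $\psi_j$ of the single number $g(z_j)$.

The root solves $Y(x)=g(x)$, where $Y=-F_{v^*}/(\eta Q)$. On $|x-\alpha^*|\le12h$ we have $Q=Q(\alpha^*)(1+O(\eta))$ and $F_{v^*}=O(h)$. So $1/(3h)\le|Y'|\le3/h$ there when $c_0$ is small. Thus $Y$ has a monotone inverse $X$ on $[-3,3]$, with $X(0)=\alpha^*$ and $|X'|\asymp h$.

For constant $g=c$, the root is $X(c)$. For $g=c+b$, with $|c|\le1$ and $|b|\le2$ near $\alpha^*$, the root $\alpha_b(c)$ satisfies
$$\alpha_b(c)-X(c)=X'(\xi)\,b(\alpha_b(c)) \tag{21}$$
for some $\xi$. It moves monotonically with $c$ at speed $\asymp h$. In particular, all but finitely many $c$ give regular $v$. By (13),
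$$\psi_j(c)=X(c)+O(\varepsilon^p)\quad\text{for almost all }c\in[-2,2]. \tag{22}$$

*Step 2: Perturbations invisible to the constituents.* Put $\rho_j=h+|\ell_{z_j}(\alpha^*)|$. For any $b$ as above, we can choose $c$ so that $g=c$ and $g=c+b$ are both regular and $\alpha_b(c)$ is at distance $\gtrsim h$ from every $z_j$. Then $|\ell_{z_j}(\alpha_b(c))|\gtrsim\rho_j$ for every $j$.

The perturbation $b=\ell_{z_j}$ does not change $\Phi_j$, and $b=\prod_j\ell_{z_j}$ does not change $\Psi$. From (13) and (21),
$$h\rho_j\lesssim\varepsilon^p,\qquad h\rho_1\cdots\rho_M\lesssim\varepsilon^q. \tag{23}$$
Since $\rho_j\ge h$, we get $q\le(M+1)N$. This settles the first range, where the bound also follows from [4, Corollary 1.3].

*Step 3: The case $p>N$.* By (23) all $z_j$ tend to $0$, so $\rho_j=h+|z_j-\alpha^*|$. Choose $\sigma$ with $2N-p<\sigma<N$ and put $H=\varepsilon^\sigma$. Then
$$h=o(H),\qquad\varepsilon^p=o(h),\qquad\varepsilon^pH=o(h^2).$$
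Call $j$ *far* if $\rho_j>H$. If every index is far, (23) gives $hH^M\lesssim\varepsilon^q$.

Otherwise, single out one far index $j_0$, if there is one. Let $W$ be the product of $x-z_j$ over the remaining far indices. It has at most $M-2$ factors, so $\omega=|W(\alpha^*)|\gtrsim H^{M-2}$. Put
$$b=(x-\alpha^*)W,\qquad b_j=b(z_j),\qquad E=\sum_j\beta_jb_j.$$
For $j\ne j_0$ we have $|b_j|\lesssim H\omega$. Since $\beta_{j_0}\ne0$, it follows that $|b_j|\lesssim|E|+H\omega$ for all $j$. Also $h|b_j|\lesssim h\rho_j\lesssim\varepsilon^p$.

For $[c_1,c_2]\subset[-1,1]$, (22) therefore gives
$$\int_{c_1}^{c_2}\big(\psi_j(c+b_j)-\psi_j(c)\big)dc=\int_{c_2}^{c_2+b_j}\psi_j-\int_{c_1}^{c_1+b_j}\psi_j=b_j\big(X(c_2)-X(c_1)+O(\varepsilon^p)\big).$$
Sum with the weights $\beta_j$ and use the bound (13) for $\Psi$. This yields
$$E\big(X(c_2)-X(c_1)+o(h)\big)=\int_{c_1}^{c_2}\big(\alpha_b(c)-X(c)\big)dc+o(h^2\omega)+O(\varepsilon^q). \tag{24}$$

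Apply (24) to $[1/2,1]$ and to $[-1,-1/2]$. The two left sides have the same sign or both vanish, since $X$ is monotone. On these intervals, $\alpha_b(c)-\alpha^*$ has size $\asymp h$ and opposite signs, while $W(\alpha_b(c))=W(\alpha^*)(1+o(1))$. By (21), the two integrals have opposite signs and size $\asymp h^2\omega$. Hence
$$h^2\omega\lesssim\varepsilon^q. \tag{25}$$

For every small $\varepsilon$, one of the two alternatives holds. Consequently
$$q\le\max\{N+M\sigma,\ 2N+(M-2)\sigma\}.$$
If $p\le3N/2$, then $\sigma>N/2$ and the first term is the larger. Letting $\sigma$ decrease to $2N-p$ settles the second range.

If $p>3N/2$, choose $\sigma<p-N$ as well. By (23) no index is far, so $\omega=1$, and (25) gives $q\le2N$. ■

Without the assumption of shared nodes, the order still grows at most linearly in $M$.

**Theorem 5:** *Every combination of $M$ $n$-evaluation methods has order at most $M(2^{n-1}-1)+1$.*

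*Proof:* Apply Lemma 1 with $D=Mk$. By Lemma 2(b), some $v\in B_{r/2}$ has $|\pi_k|\gtrsim\varepsilon^{2N}$ for all the constituents at once. Let $b$ be the product of their polynomials $w_k$. Then $|\alpha\, b(\alpha)|\gtrsim\varepsilon^{M(2N-1)+1}$. For a small fixed $\tau_0$, the points $v$ and $v+\tau_0b$ give the same outputs. By (14), both are regular and their roots differ by $\asymp|\alpha\, b(\alpha)|$. The result follows from (13). ■

## III. Exact Test Results

The family (7) can be checked in closed form on $\Gamma(x)=x/(1+x)$, whose root is $\alpha=0$. Here $\varphi[y_1,\dots,y_i]=\prod_{l\le i}(1+x_l)$ for $i\ge2$. It follows that $|z|=|s|^N$ and $G(t)=-z(1+z+t)$.

The interpolation in the proof of Theorem 1 is then exact for $m<M$, while
$$I(G^M)=G^M-(-z)^M\prod_j(t-\tau_jH).$$
Summing the terms gives
$$\Psi-\alpha=(-z)^M\Big(z+\frac HM\sum_j\tau_j\Big).$$
If the $\tau_j$ have sum zero, the absolute error is exactly $|s|^{(M+1)N}$. For $s=0.1$, it is $10^{-6}$ when $n=3$, $M=2$, and $10^{-16}$ when $n=4$, $M=3$.

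Table I lists the orders for small $n$. Its last three columns concern $M\ge2$ constituents which share their first $n-1$ evaluations.

TABLE I
THRESHOLDS AND MAXIMAL ORDERS.

| $n$ | Optimal order | Threshold $p_n^*$ | Shared threshold $3N/2$ | $q_{\max}$ at $p=3N/2$ | $q_{\max}$ for $p\le N$ |
|---|---|---|---|---|---|
| 2 | 2 | 3/2 | 3/2 | $(M+2)/2$ | $M+1$ |
| 3 | 4 | 10/3 | 3 | $M+2$ | $2M+2$ |
| 4 | 8 | 36/5 | 6 | $2M+4$ | $4M+4$ |
| 5 | 16 | 136/9 | 12 | $4M+8$ | $8M+8$ |

Theorem 3 covers all the optimal methods proposed or compared in [1], including Jarratt's method [12]. No linear combination of the fourth order methods there has order greater than four, and no linear combination of the eighth order methods has order greater than eight.

## IV. Concluding Remarks

For Hermite information and constant weights, linear combination can exceed the Kung–Traub order only if some constituent has order at most $p_n^*$, and this threshold is attained. When the constituents share all evaluations but the last, (4) gives the complete relation between their number, their order and the order of the combination.

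The combinations (7) and (9) use more than $n$ evaluations in total, so they do not contradict the Kung–Traub bound. Their constituents can be run independently, and only the final outputs have to be added.

Three questions are not settled here.

- For $M$ unrestricted constituents, the maximal order lies between $(M+1)2^{n-2}$ and $M(2^{n-1}-1)+1$. For $M\ge2$, these bounds agree only when $n=2$.
- For $n\ge3$, we do not know whether constituents of a fixed order in $(3N/2,\,p_n^*]$ can be combined to arbitrarily high order.
- We have not proved Theorem 3 when evaluations before the last one may be arbitrary derivatives.

## References

[1] G. Thangkhenpau and S. Panday, "Efficient families of multipoint iterative methods for solving nonlinear equations," 2023.

[2] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *Journal of the ACM*, vol. 21, no. 4, pp. 643–651, 1974.

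[3] H. Woźniakowski, "Maximal order of multipoint iterations using $n$ evaluations," in *Analytic Computational Complexity*, Academic Press, 1976.

[4] M. J. Colbrook, "Adversarial Wronskians: A proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

[5] J. Kou, Y. Li and X. Wang, "A composite fourth-order iterative method for solving non-linear equations," *Applied Mathematics and Computation*, vol. 184, no. 2, pp. 471–475, 2007.

[6] J. R. Sharma, "A composite third order Newton–Steffensen method for solving nonlinear equations," *Applied Mathematics and Computation*, vol. 169, no. 1, pp. 242–246, 2005.

[7] O. Ababneh and N. Zomot, "New iterative method with application," *Journal of Advances in Mathematics*, vol. 20, pp. 424–430, 2021.

[8] R. Brent, S. Winograd and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[9] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge University Press, 1927.

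[10] L. M. Delves and J. N. Lyness, "A numerical method for locating the zeros of an analytic function," *Mathematics of Computation*, vol. 21, pp. 543–560, 1967.

[11] D. McLeish, "A general method for debiasing a Monte Carlo estimator," arXiv:1005.2228, 2010.

[12] P. Jarratt, "Some efficient fourth order multipoint methods for solving equations," *BIT*, vol. 9, pp. 119–124, 1969.
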